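\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathAlphabet{\mathcal}{OMS}{cmsy}{m}{n}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\ $\blacktriangle$}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{A classification of the lossless S-procedures\\ under Slater's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
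We find all finite systems of real homogeneous quadratic inequalities with a
strictly feasible point for which the S-lemma holds for every quadratic objective.
Apart from redundant constraints, they are made of blocks of four kinds, no two of
which are violated at the same point: quadrics, fans, polygons and tetrahedra.
The number of variables and constraints is arbitrary. We extend the result to
feasible cones with an irreducible Zariski closure, and use it to decide when one
Lagrange multiplier satisfies the second order condition in a class of
degenerate nonlinear programming problems.
\end{abstract}

\section{Introduction}

This article is about the problem
\begin{equation}\label{qp}
\begin{array}{ll}
\mathrm{minimize} & p(x)\\
\mathrm{subject\ to} & q_i(x)\ge 0,\qquad i=1,\dots,m,
\end{array}
\end{equation}
in which $p,q_1,\dots,q_m$ are real quadratic forms on $\R^n$. We write
$\cQ=\{q_1,\dots,q_m\}$ and call the set $Z=Z(\cQ)$ defined by the constraints the
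{\it feasible cone}. All gradients vanish at the origin, so every $\mu\ge0$ is a
Lagrange multiplier there. The second order condition asks for one multiplier
such that
\begin{equation}\label{soc}
p-\sum_{i=1}^m\mu_iq_i\quad\mbox{is positive semidefinite}.
\end{equation}
If such a $\mu$ exists then the origin is a minimizer, and the search for $\mu$
is known as the S-procedure. We want to know for which constraints this search
succeeds at every minimizer.

\begin{definition}[Lossless families]\label{defLossless}
The family $\cQ$ is lossless if for every quadratic form $p$ which is
nonnegative on $Z(\cQ)$ there exists $\mu\ge0$ satisfying \eqref{soc}. It
satisfies Slater's condition if there is a point at which all its forms are
positive.\fin
\end{definition}

Yakubovich's S-lemma \cite{Yakubovich,PolikTerlaky}, which rests on a theorem of
Dines \cite{Dines}, says that one constraint satisfying Slater's condition is
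lossless. Two constraints need not be. In order to describe what happens for
every $m$, we introduce four canonical families.

\begin{definition}[The canonical blocks]\label{defBlocks}
A block is a family of one of the following kinds.
\begin{itemize}
\item A quadric: a single indefinite form.
\item A fan: products $ab_1,\dots,ab_k$ of linear forms, with each $b_i$ linearly
independent of the common factor $a$.
\item A polygon. Here $\ell_1,\dots,\ell_k$ are linear forms which span a space of
dimension three and define the $k$ facets of a cone
$C=\{\ell_1\ge0,\dots,\ell_k\ge0\}$ with nonempty interior. Modulo the common
kernel of the $\ell_i$, this is the cone over a convex polygon with $k$ vertices.
A circumscribed conic is a nonzero quadratic form in the $\ell_i$ which is
nonnegative on $C$ and vanishes at five or more vertices. The block consists of
the products $\ell_i\ell_j$, with $i<j$, and of the circumscribed conics, taken up
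to positive factors.
\item A tetrahedron: the six products $\ell_i\ell_j$, with $i<j$, of four linearly
independent linear forms.
\end{itemize}
A union of families is separated if there is no point at which two forms from
different families are both negative.\fin
\end{definition}

Polygon blocks are finite, because five vertices determine a conic. Our main
result is that this list is complete.

\begin{theorem}[The Classification]\label{thmMain}
Let $\cQ$ be a finite family of real quadratic forms which satisfies Slater's
condition. Then $\cQ$ is lossless if and only if, after its forms are multiplied
by suitable positive numbers, it contains a separated union of blocks (possibly
empty) whose feasible cone is $Z(\cQ)$.\fin
\end{theorem}

The forms of $\cQ$ outside these blocks are then {\it redundant}: each of them is
a positive semidefinite form plus a nonnegative combination of the other forms.
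For instance, suppose that $\cQ$ satisfies Slater's condition and that none of its
forms is redundant or a product of linear forms. Then $\cQ$ is lossless exactly
when no point violates two constraints.

We were led to this question by Mascarenhas' proof \cite{Mascarenhas} of a
conjecture of Andreani, Mart\'{\i}nez and Schuverdt \cite{AMS}. The conjecture
says that, at a local minimizer, one multiplier satisfies the weak second order
condition if the Mangasarian-Fromovitz constraint qualification holds and the
rank of the derivative of the constraints grows by at most one (see
\cite{Behling,Haeser} for partial results and \cite{AHRS} for a recent
extension). Mascarenhas uses a change of variables to isolate the Hessians of the
degenerate constraints, shows that they are multiples of one matrix, and applies
Dines' theorem. It is natural to ask which other Hessians would allow for a single
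multiplier. Problem \eqref{qp} is the model for the most degenerate case, in which
the inequalities have no first order part at all.

Losslessness has also been studied in its own right, through the rank one
generated cones of Section \ref{secChange}. For equality constraints these cones
were investigated by Hildebrand \cite{Hildebrand} and classified by Blekherman,
Sinn and Velasco \cite{BSinnV}. For inequalities, the closest work is by Argue,
K{\i}l{\i}n\c{c}-Karzan and Wang \cite{AKW}. They give sufficient conditions for
any number of constraints, and a necessary and sufficient condition for two, which
does not require Slater's condition. Ai, Liang and Yuan \cite{ALY} give a test for
three constraints and a fixed objective. As far as we know, there was no
classification for three or more inequalities.

Most of the ``if'' part of Theorem \ref{thmMain} is known. Quadrics are the
S-lemma and fans appear in \cite{AKW}. Tetrahedra come from Diananda's theorem
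\cite{Diananda}, and so do the polygons with three or four vertices
\cite{AnstreicherBurer,Burer}. Constraints which do not interact are combined in
\cite{YAB,AKW}. What we add is the ``only if'' part and the polygon blocks with
five or more vertices. For such polygons, \cite{AnstreicherBurer} gives an exact
relaxation by other means, with a triangulation and auxiliary matrix variables.

In Section \ref{secChange} we show how losslessness behaves under changes of
variables and separated unions. In Section \ref{secBlocks} we prove that the
blocks work, and in Section \ref{secProof} that there are no others. Section
\ref{secUses} presents three uses of the classification. The first replaces
Slater's condition by the irreducibility of the Zariski closure of $Z$, and thus
allows equality constraints. The second lists the compact sets with nonempty
interior on which the inhomogeneous S-procedure can be made lossless with finitely
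many constraints. The third returns to nonlinear programming. Two lemmas about
polytopes are proved in the appendix.

\section{Changes of variables}\label{secChange}

We identify a quadratic form $q$ with its symmetric matrix, write $q(x,y)$ for the
corresponding bilinear form and $\ip{q}{X}$ for the trace of $qX$. All families
are finite. We denote by $\cP(Z)$ the cone of the forms which are nonnegative on
$Z$, and define
\[
\cK(\cQ):=\Big\{s+\sum_i\mu_iq_i:\ s\succeq0,\ \mu\ge0\Big\},
\qquad
\cS(\cQ):=\{X\succeq0:\ \ip{q}{X}\ge0\ \mbox{ for } q\in\cQ\}.
\]
Thus $\cQ$ is lossless when $\cK(\cQ)=\cP(Z(\cQ))$. We say that $\cQ$ is
{\it rank one generated} when every $X\in\cS(\cQ)$ is a sum of matrices $xx^\tr$
with $x\in Z(\cQ)$. Since $\cS(\cQ)$ is closed and pointed, this means that its
extreme rays have rank one. The following relation between the two notions is
standard \cite{SturmZhang,AKW}.

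\begin{lemma}[Duality]\label{lemDual}
A lossless family is rank one generated. Under Slater's condition the cone
$\cK(\cQ)$ is closed and the converse holds.\fin
\end{lemma}

\begin{proofof}{Lemma \ref{lemDual}}
The cone $\cS(\cQ)$ is the dual of $\cK(\cQ)$. The sums of matrices $xx^\tr$ with
$x\in Z$ form a closed cone, because it is generated by a compact set of matrices
of trace one, and its dual is $\cP(Z)$. Therefore, $\cQ$ is rank one generated if
and only if $\cP(Z)$ is the closure of $\cK(\cQ)$. If all forms are positive at
$x_0$ and $\epsilon>0$ is small then $X_0:=x_0x_0^\tr+\epsilon I$ is positive
definite and $\ip{q_i}{X_0}>0$ for all $i$. The number
$\ip{s+\sum\mu_iq_i}{X_0}$ then bounds $s$ and $\mu$, and $\cK(\cQ)$ is closed.
\end{proofof}

We will also use that a closed cone $Z=-Z$ is determined by $\cP(Z)$. Indeed, if
$y\notin Z$ and $\epsilon>0$ is small then the form
$(1-\epsilon)\|y\|^2\|x\|^2-(y^\tr x)^2$ belongs to $\cP(Z)$ and is negative at
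$y$. In particular, for such cones,
\begin{equation}\label{determine}
\cK(\cQ)=\cP(Z)\quad\Longrightarrow\quad Z=Z(\cQ)\ \mbox{ and $\cQ$ is lossless.}
\end{equation}

Both notions are invariant under linear changes of variables. For the second one,
the change does not even have to be invertible.

\begin{lemma}[Linear substitutions]\label{lemSubst}
If a family $\cQ$ on $\R^d$ is rank one generated and $L:\R^n\to\R^d$ is linear
then the family $\{q\circ L:\ q\in\cQ\}$ is rank one generated.\fin
\end{lemma}

\begin{proofof}{Lemma \ref{lemSubst}}
Suppose that $X=VV^\tr$ satisfies the new constraints. Then $LXL^\tr\in\cS(\cQ)$,
and $LXL^\tr=YY^\tr$ for a matrix $Y$ with columns in $Z(\cQ)$. By appending zero
columns we can give $V$ and $Y$ the same number of columns. Since
$(LV)(LV)^\tr=YY^\tr$, there is an orthogonal matrix $O$ with $LVO=Y$. The columns
of $VO$ yield the required decomposition of $X$.
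\end{proofof}

Lemma \ref{lemSubst} lets us add free variables and restrict to subspaces. If
$\cQ$ is lossless and a subspace meets the interior of $Z(\cQ)$ then the nonzero
restrictions of the forms to this subspace are nonnegative on an open subset of
it. They are all positive at some point of this subset, and by Lemmas
\ref{lemDual} and \ref{lemSubst} they form a lossless family.

A form $q$ is {\it active} at $X$ when $\ip{q}{X}=0$. Suppose that $X$ spans an
extreme ray of $\cS(\cQ)$ and has rank $r$. Let $Y$ be a symmetric matrix whose
range is contained in the range of $X$ and which is orthogonal to the active
forms. Then $X\pm\epsilon Y\in\cS(\cQ)$ for small $\epsilon$, and $Y$ is a multiple
of $X$. It follows that the restrictions of the active forms to the range of $X$
span a space of dimension $r(r+1)/2-1$. In particular,
\begin{equation}\label{count}
\mbox{if these restrictions span a space of dimension at most one then } r=1.
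\end{equation}

\begin{lemma}[Separated unions]\label{lemUnion}
A separated union $\cQ=\cQ_1\cup\dots\cup\cQ_k$ of families of indefinite forms is
rank one generated if and only if every $\cQ_j$ is.\fin
\end{lemma}

\begin{proofof}{Lemma \ref{lemUnion}}
Yuan's lemma \cite{Yuan} says that two quadratic forms which are never both
negative have a positive semidefinite convex combination. Therefore, for $q$ and
$q'$ in different families there exists $\theta$ such that
\begin{equation}\label{yuan}
\theta q+(1-\theta)q'\succeq0,
\end{equation}
and $0<\theta<1$ because the forms are indefinite.

Suppose that every $\cQ_j$ is rank one generated and let $X$ span an extreme ray of
$\cS(\cQ)$. If all active forms belong to one $\cQ_j$ then $\cS(\cQ)$ and
$\cS(\cQ_j)$ coincide near $X$. In this case $X$ spans an extreme ray of
$\cS(\cQ_j)$ and has rank one. Otherwise, for any two active forms from different
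families the form in \eqref{yuan} is orthogonal to $X$, and vanishes on the range
of $X$. All active forms are then proportional on this range, and \eqref{count}
applies.

Conversely, suppose that $\cQ$ is rank one generated and let $X$ span an extreme ray
of $\cS(\cQ_j)$. If $X\in\cS(\cQ)$ then it also spans an extreme ray of this smaller
cone, and has rank one. Otherwise $\ip{q'}{X}<0$ for a form $q'$ from another
family. Equation \eqref{yuan} shows that no form in $\cQ_j$ is active at $X$, and
\eqref{count} applies again.
\end{proofof}

\section{The canonical blocks}\label{secBlocks}

In this section we prove the ``if'' part of Theorem \ref{thmMain}. Note that the
feasible cone of a polygon or of a tetrahedron is $\pm C:=C\cup(-C)$, where $C$ is
the cone on which all $\ell_i$ are nonnegative. The feasible cone of a fan is
\begin{equation}\label{fanCone}
\pm\{a\ge0,\ b_1\ge0,\dots,b_k\ge0\}\ \cup\ \{a=0\}.
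\end{equation}

\begin{proposition}[The blocks work]\label{propBlocks}
Every block is rank one generated.\fin
\end{proposition}

\begin{proofof}{Proposition \ref{propBlocks}}
For a quadric this follows from \eqref{count}.

For a fan, regard $a$ as a vector and take $X\in\cS(\cQ)$. Define
$x:=Xa/\sqrt{a^\tr Xa}$ if $Xa\neq0$, and $x:=0$ otherwise. Then
$a(x)b_i(x)=\ip{ab_i}{X}\ge0$, and $x$ is feasible. The matrix $X-xx^\tr$ is
positive semidefinite and has $a$ in its kernel. Therefore, it is a sum of
matrices $zz^\tr$ with $a(z)=0$, and these $z$ are feasible too.

For a tetrahedron, Lemma \ref{lemSubst} allows us to assume that $n=4$ and
$\ell_i(x)=x_i$. Diananda \cite{Diananda} proved that a form in four variables
which is nonnegative for $x\ge0$ is the sum of a positive semidefinite form and a
form with nonnegative coefficients. Thus the block is lossless, and Lemma
\ref{lemDual} applies.

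For a polygon we can assume that $n=3$, and again we prove that the block is
lossless. Let $v_1,\dots,v_k$ span the extreme rays of $C$, in cyclic order. The
cone $\cP(C)$ is closed and pointed, and it suffices to show that every $p$ which
spans one of its extreme rays belongs to $\cK(\cQ)$.

Suppose first that $p$ is positive semidefinite on some plane $\{\ell_i=0\}$. By
\eqref{fanCone}, $p$ is nonnegative on the feasible cone of the fan
$\{\ell_i\ell_j:\ j\neq i\}$. This fan is rank one generated and satisfies
Slater's condition. Therefore, it is lossless and $p\in\cK(\cQ)$.

Suppose now that $p$ is positive semidefinite on none of these planes. A quadratic
form which has a local minimum on a linear space is positive semidefinite on that
space. It follows that $p$ has no zero in the interior of $C$, or in the relative
interior of a facet. Moreover, if $p(v_i)=0$ then $p(v_i,v_{i\pm1})\ge0$, and
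equality would make $p$ positive semidefinite on the plane spanned by $v_i$ and
$v_{i\pm1}$. Up to positive factors, the points of $C$ near $v_i$ are
$v_i+sv_{i-1}+tv_{i+1}$ with $s,t\ge0$ small, and at these points $p$ is bounded
from below by a positive multiple of $s+t$. Let $r$ be any form which vanishes at
the $v_i$ at which $p$ does. Then $r=O(s+t)$ near these $v_i$, and by compactness
$p\pm\epsilon r\in\cP(C)$ for small $\epsilon$. Since $p$ is extreme, $r$ is a
multiple of $p$. The space of forms on $\R^3$ has dimension six, and we conclude
that $p$ vanishes at five or more of the $v_i$. Hence $p$ is a circumscribed conic.
\end{proofof}

The forms in a block are indefinite (for the conics, see Lemma \ref{lemConic}
below). By Proposition \ref{propBlocks} and Lemma \ref{lemUnion}, a separated union
of blocks is rank one generated. When it is contained in a family $\cQ$ which
satisfies Slater's condition, it is lossless by Lemma \ref{lemDual}. If it also
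has the feasible cone $Z(\cQ)$ then $\cQ$ is lossless, as claimed in Theorem
\ref{thmMain}.

\section{A proof that there are no other blocks}\label{secProof}

In this section we prove the ``only if'' part of Theorem \ref{thmMain}. The idea
is that a small piece of the boundary of $Z$ forces large and distant pieces to be
feasible. As in \cite{Hildebrand,AKW}, this information comes from matrices of
rank two.

\begin{lemma}[The two point lemma]\label{lemTwo}
Let $\cQ$ be rank one generated and $x\in Z(\cQ)$. Suppose that every form in $\cQ$
which vanishes at $x$ is nonnegative at $y$, and that one of these forms, $q$,
satisfies $q(y)=0$ and $q(x,y)\neq0$. Then $y\in Z(\cQ)$.\fin
\end{lemma}

\begin{proofof}{Lemma \ref{lemTwo}}
The vectors $x$ and $y$ are linearly independent, and for $\epsilon>0$ small
$X:=xx^\tr+\epsilon yy^\tr$ belongs to $\cS(\cQ)$. Write $X=\sum z_jz_j^\tr$ with
$z_j\in Z(\cQ)$. Every $z_j$ lies in the range of $X$, so that $z_j=s_jx+t_jy$. The
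nonnegative numbers $q(z_j)=2s_jt_j\,q(x,y)$ add up to $\ip{q}{X}=0$. Therefore,
each $z_j$ is a multiple of $x$ or of $y$. Since $X$ has rank two, one of them is a
nonzero multiple of $y$.
\end{proofof}

Let $\cQ$ be lossless and satisfy Slater's condition. Deleting a redundant form
changes neither $\cK(\cQ)$ nor $Z$, and we assume that there are no redundant
forms. All forms are then indefinite. Join two forms when they are both negative
at some point. The components of the resulting graph form a separated union, and
each of them is lossless by Lemmas \ref{lemDual} and \ref{lemUnion}. It suffices
then to assume that this graph is nonempty and connected, and to find in $\cQ$ one
block whose feasible cone is $Z$.

Let $U:=\R^n\setminus Z$. We use the connectedness of the graph through the
following principle:
\begin{equation}\label{closing}
\mbox{if $W=-W$ is a nonempty open subset of $U$ and $\partial W\subset Z$ then $W=U$.}
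\end{equation}
In fact, each set $\{q<0\}$ is connected, or is the union of two opposite connected
sets, and it does not meet $\partial W$. Thus it is either contained in $W$ or
disjoint from $W$. The first alternative holds for some $q$, and it propagates along
the edges of the graph.

Each form in $\cQ$ is either irreducible, of rank at least three, or the product of
two independent real linear forms. We call these irreducible forms and these linear
forms, taken up to scalars, the {\it factors}. The points at which two factors
vanish, or at which a factor vanishes together with its gradient, form an
algebraic set of dimension at most $n-2$. The complement of such a set is path
connected. We take a path in this complement from a point $x_0$ at which all forms
are positive to a point of $U$, and we let $x$ be the first point of the path at
which some form vanishes. Then $x\in Z$ and exactly one factor vanishes at $x$.

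\medskip\noindent{\bf The factor has rank at least three.}
Call it $q$. It is the only form in $\cQ$ which vanishes at $x$, because a positive
multiple of $q$ would be redundant and a negative one would violate Slater's
condition. Since $\nabla q(x)\neq0$, there are linear coordinates $(s,t,w)$ in which
\[
x=(1,0,0)\qquad\mbox{and}\qquad q=st+r(w),\quad\mbox{with } r\neq0.
\]
For $y=(s,t,w)$ we have $q(x,y)=t/2$, and Lemma \ref{lemTwo} shows that all zeros
of $q$ with $t\neq0$ are feasible. They approximate any zero $(s,0,w)$: choose
$s'\neq0$ near $s$, then $w'$ so close to $w$ that $t':=-r(w')/s'$ is small, with
$r(w')\neq0$. Therefore, $\{q=0\}\subset Z$. Principle \eqref{closing} with
$W=\{q<0\}$ shows that $Z$ is the feasible cone of the quadric $\{q\}$.

\medskip\noindent{\bf The factor is linear.}
Call it $a$. We scale all forms and all linear factors so that their value at $x_0$
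is one. The linear factors other than $a$ are then positive at $x$. We say that two
linear factors $\ell$ and $\ell'$ are {\it neighbors} when $\ell\ell'\in\cQ$, and
define
\[
H_\ell:=\{\ell=0\}\qquad\mbox{and}\qquad
C_\ell:=\{\ell\ge0\}\cap\{\ell'\ge0\ \mbox{ for all neighbors $\ell'$ of $\ell$}\}.
\]
All these cones have $x_0$ in their interior. We call $\ell$ {\it thick} when $Z$
contains a nonempty relatively open subset of $H_\ell$. Three facts hold.
\begin{enumerate}
\item[(i)] If $z\in Z$ and $\ell(z)>0$ then $z\in C_\ell$.
\item[(ii)] If $\ell'$ is a neighbor of $\ell$ then $C_\ell\cap H_{\ell'}$ is a facet
of $C_\ell$.
\item[(iii)] If, in addition, $\ell$ is thick then this facet is contained in $Z$. In
particular, $\ell'$ is thick.
\end{enumerate}
Fact (i) is immediate. If (ii) failed then, by Farkas' lemma, $\ell'$ would be a
nonnegative combination of $\ell$ and of the other neighbors of $\ell$, and
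$\ell\ell'$ would be redundant. For (iii), take $x'\in Z\cap H_\ell$ at which no other
factor vanishes, and $y\in C_\ell\cap H_{\ell'}$ with $\ell(y)>0$. The forms which
vanish at $x'$ are the products of $\ell$ by its neighbors, and they are nonnegative
at $y$. The form $q=\ell\ell'$ satisfies $q(y)=0$ and
$q(x',y)=\ell(y)\ell'(x')/2\neq0$. Lemma \ref{lemTwo} yields $y\in Z$, and such $y$
are dense in the facet.

The points of $H_a$ near $x$ are feasible, so that $a$ and its neighbors are thick.
Suppose that $H_\ell\subset Z$ for some linear factor $\ell$. The products of $\ell$
by its neighbors form a fan, with feasible cone $\pm C_\ell\cup H_\ell$. By (iii) the
boundary of this set is contained in $Z$, and \eqref{closing} applied to its
complement shows that it is equal to $Z$. In this case we are done, and from now on
we assume that
\begin{equation}\label{noHyper}
\mbox{no hyperplane $H_\ell$ is contained in $Z$.}
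\end{equation}
Since $Z=-Z$, no closed half of such a hyperplane, bounded by a linear subspace, is
contained in $Z$ either. If $a$ had only one neighbor $b$ then $C_a\cap H_b$ would be
such a half. Therefore, $a$ has at least two neighbors.

For distinct neighbors $b$ and $c$ of $a$, the forms $a$, $b$ and $c$ are linearly
independent. Otherwise $c=\lambda b+\nu a$, and evaluation at $x$ gives $\lambda>0$.
The identity $ac=\lambda ab+\nu a^2$ would make $ac$ redundant if $\nu\ge0$, and $ab$
redundant if $\nu<0$.

We claim that
\begin{equation}\label{sameCone}
C_b=C_a\qquad\mbox{for every neighbor $b$ of $a$.}
\end{equation}
To prove that $C_b\subset C_a$, suppose that another neighbor $c$ of $a$ is negative
somewhere in $C_b$. Then $C_b$ meets the convex set
\[
E:=\{a>0,\ b>0,\ c<0\}.
\]
A boundary point of $C_b$ in $E$ would be feasible by (iii), and would belong to $C_a$
by (i), which is impossible because $c<0$ on $E$. Therefore, $C_b$ contains $E$ and
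its closure, and the facet $F:=C_b\cap H_a$ contains a point at which $c<0$. This
facet has $x$ in its relative interior and $c(x)>0$. Hence $c$ vanishes at some point
$w$ in the relative interior of $F$. By (iii) we have $F\subset Z$. For every
neighbor $\ell$ of $c$, the product $c\ell$ is then nonnegative near $w$ in $H_a$,
where $c$ changes sign. This forces the restriction of $\ell$ to $H_a$ to be a
nonnegative multiple of the restriction of $c$. It follows that
$C_c\cap H_a=\{c\ge0\}\cap H_a$. This half of $H_a$ is contained in $Z$ by (iii), in
contradiction with \eqref{noHyper}.

To prove the other inclusion, we note that for distinct neighbors $b$ and $c$ of $a$
\begin{equation}\label{twoFacets}
C_a\cap H_c\subset C_b\qquad\mbox{and}\qquad C_c\cap H_a\subset C_b.
\end{equation}
In fact, both facets are contained in $Z$ by (iii), and in $C_a$ by the previous
paragraph. The form $b$ is then positive on a dense subset of each of them, and (i)
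applies. The facets of $C_a$ are defined by the neighbors of $a$ and, due to the point
$x$, by $a$ itself. These forms span a space of dimension at least three, and so $C_a$
is generated by the points which lie on two or more of its facets. Let $z$ be such a
point. If $c(z)=0$ for a neighbor $c\neq b$ of $a$ then $z\in C_b$ by
\eqref{twoFacets}. Otherwise $a(z)=b(z)=0$. In this case we take any neighbor
$c\neq b$ of $a$ and use \eqref{twoFacets} twice: first $z\in C_a\cap H_b\subset C_c$,
and then $z\in C_c\cap H_a\subset C_b$. This proves \eqref{sameCone}.

Write $C:=C_a$, and let $\ell_1,\dots,\ell_k$ be $a$ and its neighbors. Every facet of
$C_{\ell_i}$ is defined by $\ell_i$ or by one of its neighbors, and $C_{\ell_i}=C$.
Therefore, all products $\ell_i\ell_j$ with $i\neq j$ belong to $\cQ$, and
$Z\subset\pm C$. By (iii) all facets of $C$ are feasible, and \eqref{closing} yields
\[
Z=\pm C.
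\]
We finish with two lemmas, which are proved in the appendix.

\begin{lemma}[Circumscribed conics]\label{lemConic}
Let $C$ be the cone of a polygon block with five or more vertices. Any four
consecutive vertices lie on a circumscribed conic. Every circumscribed conic is
indefinite of rank three, and every lossless family with feasible cone $\pm C$
contains a positive multiple of it.\fin
\end{lemma}

\begin{lemma}[Polytopes of dimension three or more]\label{lemPoly}
Let $C\subset\R^d$, with $d\ge4$, be a pointed polyhedral cone with nonempty
interior. If $\pm C$ is the feasible cone of a lossless family then $d=4$ and $C$ has
four facets.\fin
\end{lemma}

Let $d\ge3$ be the dimension of the span of the $\ell_i$. If $d=3$ then, by Lemma
\ref{lemConic}, $\cQ$ contains the polygon block of $C$, up to positive factors. If
$d\ge4$ then we restrict $\cQ$ to a complement of the common kernel of the $\ell_i$.
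This subspace meets the interior of $C$, and Lemma \ref{lemPoly} shows that $d=k=4$.
The products $\ell_i\ell_j$ then form a tetrahedron, and the proof of Theorem
\ref{thmMain} is complete.\hfill$\Box$

\section{Three uses of the classification}\label{secUses}

\subsection*{Equality constraints}

An equality constraint is a pair of opposite inequalities, and violates Slater's
condition. We can still classify the feasible cones, provided that their Zariski
closure $V$ in complex projective space is irreducible.

An irreducible projective variety has {\it minimal degree} when its degree is one plus
its codimension in its linear span. We use the following theorem of Blekherman, Smith
and Velasco \cite{BSmithV}. Let $V$ be an irreducible real projective variety which is
not contained in a hyperplane and whose real points are Zariski dense. Then $V$ has
minimal degree if and only if every quadratic form which is nonnegative on its real
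points agrees on $V$ with a positive semidefinite form.

\begin{theorem}[Irreducible feasible cones]\label{thmIrred}
Let $Z=-Z\neq\{0\}$ be a closed cone in $\R^n$ whose projective Zariski closure $V$ is
irreducible. Then $Z$ is the feasible cone of a finite lossless family if and only if
one of the following holds.
\begin{enumerate}
\item[(a)] Inside its linear span, $Z$ is the feasible cone of a separated union of
blocks which satisfies Slater's condition.
\item[(b)] The variety $V$ has minimal degree and $Z$ is the cone over all its real
points.\fin
\end{enumerate}
\end{theorem}

\begin{proofof}{Theorem \ref{thmIrred}}
A lossless family restricts to a lossless family on the span of $Z$. Conversely, we
can extend a lossless family from this span to $\R^n$ by adding, with both signs, a
basis of the forms which vanish on the span. We assume then that $Z$ spans $\R^n$.
Condition (a) is sufficient by Theorem \ref{thmMain}. In case (b) we take, with both
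signs, a basis of the forms which vanish on $V$, and apply \cite{BSmithV} and
\eqref{determine}.

Suppose now that $Z=Z(\cQ)$, with $\cQ$ lossless and $0\notin\cQ$. Let
$\mathcal{E}\subset\cQ$ consist of the forms which vanish on $V$. Since $V$ is
irreducible and $Z$ is dense in it, we can choose $x\in Z$ outside any finite union of
proper subvarieties of $V$. We call such points general. The forms in $\cQ$ which
vanish at a general $x$ are those in $\mathcal{E}$. If $\mathcal{E}$ is empty then
Slater's condition holds, and Theorem \ref{thmMain} yields (a).

Otherwise, the common kernel $N$ of the matrices in $\mathcal{E}$ is a proper subspace.
Let $y$ be a real common zero of $\mathcal{E}$. If $y\notin N$ then $q(x,y)\neq0$ for
some $q\in\mathcal{E}$ and a general $x$, and $y\in Z$ by Lemma \ref{lemTwo}. If
$y\in N$ and $x\in Z\setminus N$ then the points $y+\epsilon x$, with
$\epsilon\neq0$, are common zeros outside $N$, and again $y\in Z$. Therefore, $Z$
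contains all real points of $V$.

It remains to find the degree of $V$. Let $e\ge1$ be its codimension. If $e=1$ then $V$
is a quadric, because it is contained in one and is not a hyperplane. If $e\ge2$ then a
general secant line meets $V$ in only two points. As a result, the projection from a
general $x$ maps $V$ birationally onto a variety $V'$ of codimension $e-1$ and degree
$\deg V-1$ (see \cite[Lecture 18]{Harris}). The variety $V'$ is irreducible, lies in no
hyperplane, and its real points are dense. Let $p'$ be a quadratic form which is
nonnegative on these points. Its pullback $p$ belongs to $\cP(Z)$ and vanishes at $x$.
In a representation $p=s+\sum\mu_iq_i$, with $s\succeq0$ and $\mu\ge0$, only forms from
$\mathcal{E}$ can occur, and $s(x)=0$. Thus $s$ is the pullback of a positive
semidefinite form, which agrees with $p'$ on $V'$. By \cite{BSmithV} we have
$\deg V'=e$, and so $\deg V=e+1$.
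\end{proofof}

Some hypothesis on $V$ is needed. For instance, if $Z$ is any finite union of lines then
$\cP(Z)$ is polyhedral, and its generators form a lossless family. We do not classify
the lossless families which violate Slater's condition and have a reducible $V$.

\subsection*{Compact feasible sets}

We say that a set $F\subset\R^n$ has a {\it lossless description} when there are
finitely many polynomials $g_i$ of degree at most two, nonnegative on $F$, with the
following property: for every polynomial $f$ of degree at most two which is nonnegative
on $F$ there exists $\mu\ge0$ such that $f-\sum\mu_ig_i$ is nonnegative on $\R^n$. The
$g_i$ may include any valid quadratic cuts, such as products of linear constraints.

\begin{theorem}[Compact sets]\label{thmCompact}
For $n\ge2$, a compact set $F\subset\R^n$ with nonempty interior has a lossless
description if and only if
\[
F=F_0\setminus(E_1\cup\dots\cup E_k),
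\]
where $F_0$ is a solid ellipsoid, a convex polygon (for $n=2$) or a tetrahedron (for
$n=3$), $k\ge0$, and the $E_j$ are pairwise disjoint open ellipsoids contained in
$F_0$.\fin
\end{theorem}

\begin{proofof}{Theorem \ref{thmCompact}}
The cone $Z:=\{t(x,1):\ x\in F,\ t\in\R\}\subset\R^{n+1}$ is closed and has nonempty
interior. By homogenization and \eqref{determine}, $F$ has a lossless description if and
only if $Z$ is the feasible cone of a lossless family. The nonzero forms in a family
with this feasible cone satisfy Slater's condition. By Theorem \ref{thmMain}, we must
then decide when $Z$ is the feasible cone of a separated union of blocks. This is the
case for the sets in the statement.

Conversely, consider such a union, and let $U_j$ be the complement of the feasible cone
of its $j$th block. Let $H:=\R^n\times\{0\}$. The $U_j$ are open and disjoint, and cover
the connected set $H\setminus\{0\}$. Therefore, one of them, say $U_0$, contains this
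set. The feasible cone $Z_0$ of the corresponding block meets $H$ only at the origin,
and contains no subspace of dimension two. It follows that this block is not a fan. If
it is a polygon or a tetrahedron then its linear forms have no common kernel, and if it
is a quadric then it is negative definite on $H$. In all cases $Z_0$ is the cone over a
set $F_0$ as in the statement.

A form $q$ in another block is indefinite and $\{q<0\}\subset Z_0$. Taking closures, we
obtain $\{q\le0\}\subset Z_0$. Thus $q$ is positive definite on $H$, and is not a product
of linear forms. The other blocks are then quadrics, which remove disjoint open
ellipsoids from $F_0$.
\end{proofof}

When $F_0$ is an ellipsoid or has at most four facets, the ``if'' part is known
\cite{Burer,YAB}. Theorem \ref{thmCompact} shows that finitely many cuts close the
duality gap over every convex polygon. It also shows that they cannot do so for all
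objectives over a cube, or over any polytope of dimension three or more other than the
tetrahedron. For simplices of dimension four or more, this also follows from the extreme
copositive matrices found in \cite{Hildebrand5}. Formulations with auxiliary variables
are not covered by the theorem.

\subsection*{Degenerate nonlinear programming problems}

Finally, we consider the problem
\begin{equation}\label{nlp}
\mathrm{minimize}\ \ f(x)\qquad\mathrm{subject\ to}\qquad h(x)=0,\quad g(x)\le0,
\end{equation}
with $h$ and $g$ of class $C^2$ near the origin, $h(0)=0$ and $g(0)=0$. We assume that
the gradients $\nabla h_j(0)$ are linearly independent and that the inequalities are
totally degenerate, in the sense that
\begin{equation}\label{flat}
\nabla g_i(0)=\sum_j\nu_{ij}\nabla h_j(0)\qquad\mbox{for all } i.
\end{equation}
On the critical subspace $\ker Dh(0)$ we define the forms
\begin{equation}\label{hess}
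q_i(d):=-d^\tr\Big(\nabla^2g_i(0)-\sum_j\nu_{ij}\nabla^2h_j(0)\Big)d.
\end{equation}
Inequalities satisfying \eqref{flat} violate the Mangasarian-Fromovitz constraint
qualification, and Slater's condition for the $q_i$ is its second order substitute.

\begin{theorem}[One multiplier for totally degenerate inequalities]\label{thmNlp}
Under the assumptions above, suppose that the family $\cQ$ in \eqref{hess} satisfies
Slater's condition, and let $T$ be the tangent cone to the feasible set of \eqref{nlp}
at the origin. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every $f$ of class $C^2$ for which the origin is a local minimizer of
\eqref{nlp}, there exist $\lambda$ and $\mu\ge0$ such that the gradient of
$f+\lambda^\tr h+\mu^\tr g$ vanishes at the origin and its Hessian there is positive
semidefinite on $\ker Dh(0)$.
\item[(b)] We have $T\cup(-T)=Z(\cQ)$ and, up to positive factors, $\cQ$ contains a
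separated union of blocks with this feasible cone.\fin
\end{enumerate}
\end{theorem}

\begin{proofof}{Theorem \ref{thmNlp}}
We use Mascarenhas' reduction \cite{Mascarenhas}: there are local coordinates $(y,w)$ of
class $C^2$ in which $h=y$, and neither the multipliers nor the second order condition
depend on the coordinates. In these coordinates
\[
g_i(0,w)=-\tfrac12q_i(w)+o(\|w\|^2).
\]
Therefore, $T\subset Z(\cQ)$, and $T$ contains the nonempty open symmetric set on which
all $q_i$ are positive. The multiplier $\lambda$ can be adjusted to any $\mu$, and the
conclusion in (a) reduces to
\begin{equation}\label{reduced}
\nabla_wf(0)=0\qquad\mbox{and}\qquad\nabla^2_{ww}f(0)\in\cK(\cQ).
\end{equation}

Assume (b) and let the origin be a local minimizer. The linear form $\nabla_wf(0)$ is
nonnegative on $T$, and must be zero. Taylor's formula then shows that
$\nabla^2_{ww}f(0)$ is nonnegative on $T\cup(-T)=Z(\cQ)$, and Theorem \ref{thmMain}
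yields \eqref{reduced}.

Assume (a) and take $p\in\cP(T\cup(-T))$. For $\epsilon>0$, the form
$f:=p(w)+\epsilon\|w\|^2$ is positive on $T\setminus\{0\}$, and the origin is a local
minimizer for this $f$. By \eqref{reduced} we have $f\in\cK(\cQ)$, and $p\in\cK(\cQ)$
because this cone is closed. Since $T\subset Z(\cQ)$, we obtain
$\cK(\cQ)=\cP(T\cup(-T))$. Statement (b) follows from \eqref{determine} and Theorem
\ref{thmMain}.
\end{proofof}

In this setting, the rank hypothesis in Andreani's conjecture makes all $q_i$
proportional, by Lemma 2 in \cite{Mascarenhas}. Slater's condition then implies (b), with
at most one quadric. Theorem \ref{thmNlp} gives all the other possibilities.

\appendix
\section{Convex geometry}

This appendix contains the proofs of the two lemmas used at the end of Section
\ref{secProof}.

\begin{proofof}{Lemma \ref{lemConic}}
We work first modulo the common kernel $N$ of the $\ell_i$, that is, in $\R^3$. Let
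$v_1,\dots,v_k$ span the extreme rays of $C$, in cyclic order. Let $\alpha$, $\beta$ and
$\gamma$ be the facet forms which vanish on $\{v_1,v_2\}$, $\{v_2,v_3\}$ and
$\{v_3,v_4\}$. Let $\delta$ be a linear form which vanishes at $v_1$ and $v_4$ and is
positive at $v_2$ and $v_3$. It is negative at $v_5,\dots,v_k$. There is a nontrivial
relation $c_1\alpha+c_3\gamma=c_2\beta+c_4\delta$, and evaluation at $v_1$, $v_2$ and
$v_3$ shows that its coefficients are nonzero and have the same sign. After scaling the
forms we can assume that
\[
\sigma:=\alpha+\gamma=\beta+\delta.
\]
Define
\[
p:=\alpha\gamma+\tau\beta\delta,\qquad\mbox{for}\qquad
\tau:=\min_{j\ge5}\ \frac{\alpha(v_j)\gamma(v_j)}{-\beta(v_j)\delta(v_j)}>0.
\]
This form is nonnegative at all $v_j$, and vanishes at $v_1,\dots,v_4$ and at one or more
of the others. Moreover,
\[
4p=(1+\tau)\sigma^2-(\alpha-\gamma)^2-\tau(\beta-\delta)^2,
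\]
so that the cone $\{p\ge0,\ \sigma\ge0\}$ is convex. It contains all $v_j$, and therefore
it contains $C$. Thus $p$ is a circumscribed conic through $v_1,\dots,v_4$.

Five points in the projective plane, no three of them collinear, lie on a unique conic,
and this conic is nonsingular. A circumscribed conic $p$ has then rank three, and it is
indefinite because it has nontrivial zeros in $\R^3$.

We now go back to $\R^n$. Let $\cQ$ be lossless with $Z(\cQ)=\pm C$, and write
$p=s+\sum\mu_iq_i$. Each term $r$ in this sum satisfies $0\le r\le p$ on $C$, and vanishes
on $N$. For $z\in C$ and $w\in N$ we have $r(z)+2t\,r(z,w)=r(z+tw)\ge0$ for all real $t$,
so that $r(z,w)=0$. Hence $r$ is a form on $\R^n/N$. It vanishes at the vertices at which
$p$ does, and is a nonnegative multiple of $p$. Since $p$ is indefinite we have $s=0$, and
some $q_i$ is a positive multiple of $p$.
\end{proofof}

\begin{proofof}{Lemma \ref{lemPoly}}
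The cone $C$ is the cone over a polytope $P$ of dimension $d-1$. Let $\cQ$ be a lossless
family with feasible cone $\pm C$. We begin with $d=4$.

Suppose that a plane misses the vertices of $P$ and cuts the edges $e_1,\dots,e_k$, listed
in the cyclic order of the section, with $k\ge5$. We claim that some $q\in\cQ$ of rank at
least three vanishes on the lines spanned by $e_1,\dots,e_4$ and by one more $e_j$. Each
form in $\cQ$ either vanishes on a given edge or has at most two zeros on it. By moving
the plane slightly we can avoid these finitely many isolated zeros. The nonzero
restrictions of $\cQ$ to the linear span of the plane form a lossless family. By Lemma
\ref{lemConic}, one of them has rank three and vanishes at the first four vertices of the
section and at a fifth one. Our choice of the plane makes the corresponding form vanish on
these five edges, and the claim follows.

We recall two classical facts about quadrics in projective three space. On a quadric of
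rank three, all lines pass through one point. On a quadric of rank four, the lines fall
into two rulings, and distinct lines of the same ruling are disjoint. In the second case
there is no cycle of odd length formed by distinct lines, each meeting the next. Therefore,
\begin{equation}\label{odd}
\begin{array}{c}
\mbox{if a quadric of rank at least three contains such an odd cycle}\\
\mbox{then all its lines are concurrent.}
\end{array}
\end{equation}

Suppose that a vertex $u$ of $P$ lies on four or more edges, and let $uv$ be one of them.
Take a plane which separates $u$ and $v$ from the other vertices. It cuts at least three
edges at $u$ and at least two at $v$, and the edges at $u$ are consecutive in the section.
We can then number them so that $e_1$, $e_2$ and $e_3$ contain $u$ and $e_4$ contains $v$.
The first three lines form a cycle of length three. By the claim and \eqref{odd}, the line
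spanned by $e_4$ passes through $u$. This is impossible, because $e_4$ is an edge at $v$
other than $uv$. Therefore, every vertex of $P$ lies on exactly three edges.

Suppose now that a facet has four or more vertices, and let $u$, $v$ and $w$ be consecutive
ones. A line in the plane of this facet separates them from its other vertices. By tilting
this plane slightly around the line, we obtain a plane which separates $u$, $v$ and $w$
from all other vertices of $P$. Since $uw$ is not an edge, this plane cuts exactly five
edges: two at $u$, one at $v$ and two at $w$. Consecutive edges in the section lie in a
common facet, and the lines which they span meet in projective space. We have then a cycle
of length five, and by the claim and \eqref{odd} its lines are concurrent. This is
impossible, because two of them meet at $u$ and two meet at $w$.

It follows that all facets of $P$ are triangles and all its vertices lie on three edges. By
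Euler's formula, $P$ is a tetrahedron.

We rule out $d\ge5$ by induction on $d$. Take a hyperplane which separates the two ends of
an edge of $P$ from the other vertices. Each of these ends lies on at least $d-2$ other
edges. The section is then a polytope of dimension $d-2$ with at least $2(d-2)>d-1$
vertices, and it is not a simplex. On the other hand, the hyperplane meets the interior of
$P$, and the nonzero restrictions of $\cQ$ to its linear span form a lossless family. This
contradicts the lemma in dimension $d-1$.
\end{proofof}

\end{document}
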